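\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Eigenvalue correlations in non-Hermitian quaternion random matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quaternion determinant that describes Gaussian non-Hermitian quaternion matrices near the real axis is shown to be universal. It gives the limit of every correlation function for matrices with independent, identically distributed quaternion entries that are centred, have isotropic covariance and possess all moments. Every fixed point of the closed unit disc is treated: bulk and edge, on the real axis and off it, where the limit is determinantal. The same limits are obtained for Gaussian matrices with a deterministic quaternion mean, at bulk and edge points that satisfy explicit regularity conditions.
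\end{abstract}

\section{Introduction}

Of the three Gaussian ensembles of non-Hermitian matrices introduced by Ginibre (1965), the one with quaternion entries is the starting point of this paper. We represent an $N\times N$ quaternion matrix as a complex matrix $X$ of size $n=2N$ such that
\[
\bar X=JXJ^{-1},\qquad J=1\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Its eigenvalues form $N$ conjugate pairs. We select one member of each pair by independent fair coin tosses and call the results $z_1,\dots,z_N$. For the Gaussian matrix $G$, with density proportional to $\exp(-\frac n2\Tr GG^*)$, their joint density is proportional to
\begin{equation}\label{jpdf}
\Delta(z)\prod_j w^2(z_j),\qquad
\Delta(z)=\prod_{j<l}|z_j-z_l|^2|z_j-\bar z_l|^2\prod_j|z_j-\bar z_j|^2,
\end{equation}
with $w^2(z)=e^{-n|z|^2}$. For any ensemble, the $k$-point correlation function is defined by
\[
\int F\,R_k\,d^2z_1\cdots d^2z_k=\E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}F(z_{i_1},\dots,z_{i_k}).
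\]
It is understood as a measure if it has no density.

Kanzieper (2002), extending work of Mehta, proved that for any weight in Eq.~(\ref{jpdf}) the function $R_k$ is a quaternion determinant, or equivalently a Pfaffian. For Gaussian weights he found its large-$N$ limit at the origin. At strong non-Hermiticity this limit is built from the error function.

Akemann, Byun and Kang (2022) identified the companion limit at the real edge of the spectrum. Both limits have been established for the elliptic ensemble (Byun and Ebke 2023), for Wishart ensembles (Byun and Noda 2024) and for products of Gaussian matrices (Atacan, Ayg\"un and Lee 2026). Each of these models has an eigenvalue density of the form (\ref{jpdf}). Much less is known without such a density. Liu and Zhang (2022) studied the edge of Gaussian matrices with a mean of bounded rank. For independent non-Gaussian quaternion entries, Nguyen and O'Rourke (2015) proved the circular law, which concerns only the macroscopic scale.

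The theory is further advanced for real and complex entries. Tao and Vu (2015) proved local universality when four moments match those of the Gaussian. Matching of the third and fourth moments was removed at the edge by Cipolloni, Erd\H{o}s and Schr\"oder (2021). In the bulk it was removed by Maltsev and Osman (2024) for complex entries, and by Osman (2024) and Dubova and Yang (2024) for real ones. These theorems do not apply to quaternion matrices, whose complex representation has dependent entries and whose limit on the real axis is a different point process.

We settle the quaternion case, in the bulk and at the edge, for i.i.d.\ centred entries with isotropic covariance and finite moments. Kanzieper's formula thus holds asymptotically for matrices that have no invariance and no explicit eigenvalue density. As far as we know, this is the first local universality theorem for non-Hermitian quaternion matrices with general independent entries.

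The plan of the proof is that of Maltsev and Osman: solve the model with a small Gaussian component by a partial Schur decomposition, then remove that component by moment comparison. The Gaussian treatment of spherical integrals, the use of determinant ratios and the formula for the local scale are also theirs. Two further ingredients are supplied here. One inequality (Lemma~\ref{global}) localises the dual integral in all regimes at once, so that the edge is included and no local law for products of resolvents is needed. A small-ball estimate (Lemma~\ref{small}) controls the singular values of complex shifts of a quaternion matrix.

Section~2 states the results. Section~3 derives an exact formula for a Gaussian matrix with arbitrary mean, and Section~4 finds its asymptotics. Section~5 treats independent entries. Section~6 concludes.

\section{Correlation functions and their universality}

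Fix $z_0$ with $|z_0|\le1$. In the bulk, $|z_0|<1$, put $\nu=1$ and $I=\mathbb R$. At the edge, $|z_0|=1$, put $\nu=z_0$ and $I=(-\infty,0)$. The scaled correlation function is
\[
\rho_{k,N}(\zeta)=n^{-k}R_k\Bigl(z_0+\frac{\nu\zeta_1}{\sqrt n},\dots,z_0+\frac{\nu\zeta_k}{\sqrt n}\Bigr).
\]
For real $z_0$ define
\begin{equation}\label{pf}
\rho_k(\zeta)=\prod_{j=1}^k(\bar\zeta_j-\zeta_j)e^{-|\zeta_j|^2}\;
\Pf\begin{pmatrix}\kappa(\zeta_j,\zeta_l)&\kappa(\zeta_j,\bar\zeta_l)\\
\kappa(\bar\zeta_j,\zeta_l)&\kappa(\bar\zeta_j,\bar\zeta_l)\end{pmatrix}_{j,l=1}^k,
\end{equation}
where the prekernel is
\[
\kappa(\zeta,\zeta')=\frac{e^{(\zeta^2+\zeta'^2)/2}}{(2\pi)^{3/2}}
\int_I\int_I\operatorname{sgn}(x-x')\,e^{-(x-\zeta)^2-(x'-\zeta')^2}dx\,dx'.
\]
In the bulk the double integral equals $\pi\operatorname{erf}((\zeta-\zeta')/\sqrt2)$, and $\kappa$ is Kanzieper's prekernel in our units. For non-real $z_0$ define
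\begin{equation}\label{det}
\rho_k(\zeta)=\frac{e^{-\sum_j|\zeta_j|^2}}{(2\pi)^k}
\det\Bigl[\frac{e^{\zeta_j\bar\zeta_l}}{\sqrt\pi}\int_Ie^{-(x-(\zeta_j+\bar\zeta_l)/\sqrt2)^2}dx\Bigr]_{j,l=1}^k .
\end{equation}
Up to the factor $2^{-k}$ from the coin tosses, these are the bulk and edge correlations of the complex Ginibre ensemble.

We take as known that $\rho_{k,N}\to\rho_k$ for the Gaussian matrix $G$ at $z_0=0$ (Kanzieper 2002), at $z_0=1$ (Akemann, Byun and Kang 2022), and at non-real bulk and edge points (Akemann {\it et al} 2019; Atacan, Ayg\"un and Lee 2026, Theorem~1.2 with one factor).

Let $\xi$ be a random quaternion whose real components $\xi^0,\dots,\xi^3$ satisfy
\begin{equation}\label{atom}
\E\,\xi^a=0,\qquad \E\,\xi^a\xi^b=\tfrac14\delta_{ab},\qquad \E|\xi|^p<\infty\quad\text{for all }p.
\end{equation}
The components may be dependent, and the law may be discrete or asymmetric.

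\begin{theorem}\label{main}
Let the entries of $X$ be independent copies of $\xi/\sqrt N$, with $\xi$ as in Eq.~(\ref{atom}). Fix $z_0$ with $|z_0|\le1$. For every $k$ there is $c>0$ such that, for real $f_1,\dots,f_k\in C_c^\infty(\mathbb C)$,
\[
\int\prod_{j=1}^kf_j(\zeta_j)\,\bigl(\rho_{k,N}(\zeta)-\rho_k(\zeta)\bigr)\,d^2\zeta_1\cdots d^2\zeta_k=O(N^{-c}).
\]
Consequently $\rho_{k,N}\to\rho_k$ vaguely, and the scaled eigenvalues converge in law to the point process with correlations (\ref{pf}) or (\ref{det}).
\end{theorem}

The second result concerns $A+\sqrt t\,G$, where $A$ is a deterministic quaternion matrix. It need not be normal or of low rank. Write $\av{\cdot}=n^{-1}\Tr$. For $z_0\in\mathbb C$ and $u\ge0$ put
\[
Y=A-z_0,\qquad H=(u+YY^*)^{-1},\qquad \tilde H=(u+Y^*Y)^{-1},
\]
\[
\alpha=u\av{H\tilde H},\qquad\beta=\av{Y^*H^2},\qquad\gamma=\av{H^2},\qquad\sigma=\alpha+|\beta|^2/\gamma .
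\]

\begin{theorem}\label{deformed}
For every $k$ there is $\epsilon>0$ with the following property. Put $L=n^\epsilon$, let $t>0$, and suppose that
\begin{itemize}
\item[(i)] $t$, $t^{-1}$, $u$, $|z_0|$, $\|A\|$, $\|H\|$ and $\sigma^{-1}$ are at most $L$, and $|t\av H-1|\le n^{-3/4}$;
\item[(ii)] either $u\ge1/L$ (bulk; put $\nu=1$) or $u=0$ (edge; put $\nu=-\bar\beta/|\beta|$);
\item[(iii)] either $z_0$ is real or $|\operatorname{Im}z_0|\ge1/L$.
\end{itemize}
Then the correlation function of $A+\sqrt t\,G$ satisfies
\[
(n\sigma)^{-k}R_k\Bigl(z_0+\frac{\nu\zeta_1}{\sqrt{n\sigma}},\dots,z_0+\frac{\nu\zeta_k}{\sqrt{n\sigma}}\Bigr)=\rho_k(\zeta)+O(n^{-1/5}),
\]
with the corresponding bulk or edge version of Eq.~(\ref{pf}) or (\ref{det}). The error is uniform in $A,t,z_0,u$ and for $\zeta$ in compact sets.
\end{theorem}

\section{Derivation}

We remove eigenvalues one conjugate pair at a time. Let $B$ be a quaternion matrix of size $n'\le n$. In $B+\sqrt t\,G$, the matrix $G$ has size $n'$ and density proportional to $\exp(-\frac n2\Tr GG^*)$, with $n$ unchanged. A unit vector $v$ is orthogonal to $v'=J\bar v$. The compression $B_v$ of $B$ to $\{v,v'\}^\perp$ is again a quaternion matrix in a suitable orthonormal basis. Define
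\[
K_B(z)=\frac12\Bigl(\frac n{\pi t}\Bigr)^{n'}\int_{\|v\|=1}e^{-\frac nt\|(B-z)v\|^2}dv,\qquad
D_B=\E\prod_{j=1}^k|\det(B+\sqrt t\,G-z_j)|^2,
\]
where $dv$ is surface measure. Let $\mu_{B,z}$ be the probability measure on the sphere proportional to the first integrand.

\begin{lemma}\label{exact}
Put $A_0=A$. Successively draw $v_j$ from $\mu_{A_{j-1},z_j}$ and put $A_j=(A_{j-1})_{v_j}$. For $k<N$, the correlation function of $A+\sqrt t\,G$ is
\begin{equation}\label{Rk}
R_k(z_1,\dots,z_k)=\frac{\Delta(z)}{(2\pi)^k}\;\E\Bigl[D_{A_k}\prod_{j=1}^kK_{A_{j-1}}(z_j)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $X=B+\sqrt t\,G$ are almost surely simple. They correspond to the zeros of $(z,[v])\mapsto(X-z)v$ on $\mathbb C\times\mathbb{CP}^{n'-1}$. The law of $G$ is invariant under unitary quaternion conjugation. Hence, for fixed $v$, the vector $Gv$ has independent complex Gaussian components of variance $1/n$ and is independent of $G_v$. The density of $(X-z)v$ at the origin is therefore $(n/\pi t)^{n'}\exp(-\frac nt\|(B-z)v\|^2)$.

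At a zero, $X$ is block triangular with diagonal blocks $z$, $\bar z$, $X_v$, so the Jacobian is $|z-\bar z|^2|\det(X_v-z)|^2$. The volume element of $\mathbb{CP}^{n'-1}$ is $dv/2\pi$. For $F\ge0$ depending on $z$ and on the spectrum of $X_v$, the Kac--Rice formula (Aza\"is and Wschebor 2009, Chapter~6) gives
\[
\E\sum_{z\in\operatorname{spec}X}F(z,X_v)=\frac1\pi\int d^2z\,|z-\bar z|^2K_B(z)\,
\E\bigl[|\det(X'-z)|^2F(z,X')\bigr].
\]
On the right, $X'=B_v+\sqrt t\,G$ and $v$ has law $\mu_{B,z}$. Iterate $k$ times, using
\[
|\det(X-z_j)|^2=|z_j-z|^2|z_j-\bar z|^2|\det(X_v-z_j)|^2
\]
for the points $z_j$ already removed. The coin tosses contribute $2^{-k}$.
\end{proof}

The average $D_B$ has a dual representation. Formulas of this kind are known (Liu and Zhang 2022), and we derive the version we need. For $2k\times2k$ matrices $S=S^T$ and $W$, let
\[
\mathcal P(S,W)=\pm\Pf\begin{pmatrix}S\otimes J&B-W\\-(B-W)^T&-\bar S\otimes J\end{pmatrix}.
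\]
Here and below, tensor products with identity matrices are understood. The sign is fixed by $\mathcal P(0,W)=\det(B-W)$. Since $JB^TJ^{-1}=B^*$, multiplying the second block row by $J$ and the first block column by $J^{-1}$ gives
\begin{equation}\label{square}
\mathcal P(S,W)^2=\det\begin{pmatrix}S&B-W\\-(B^*-W^T)&\bar S\end{pmatrix}.
\end{equation}
Congruence by $\diag(U,\bar U)$, with $U$ unitary, gives
\begin{equation}\label{inv}
\mathcal P(USU^T,UWU^*)=\mathcal P(S,W).
\end{equation}

\begin{lemma}\label{dual}
Let $W=\diag(z_1,\dots,z_k,\bar z_1,\dots,\bar z_k)$. Then $D_B=\E\,\mathcal P(S,W)$, where $S$ is complex symmetric with density proportional to $\exp(-\frac n{2t}\Tr S\bar S)$.
\end{lemma}

\begin{proof}
For a quaternion matrix $M$ one has $\overline{\det(M-z)}=\det(M-\bar z)$. The product in $D_B$ is thus the Berezin integral of $\exp\sum_a\chi_a^T(B+\sqrt t\,G-W_{aa})\psi_a$ over anticommuting vectors. Since $\E\,G_{ij}G_{lm}=J_{il}J_{jm}/n$, averaging over $G$ produces
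\[
\exp\Bigl(-\frac t{2n}\sum_{a,b}(\chi_a^TJ\chi_b)(\psi_a^TJ\psi_b)\Bigr)
=\E\exp\Bigl(\frac12\sum_{a,b}\bigl[S_{ab}\,\chi_a^TJ\chi_b-\bar S_{ab}\,\psi_a^TJ\psi_b\bigr]\Bigr).
\]
The equality holds because both bilinears are symmetric in $a,b$ and $\E\,S_{ab}\bar S_{cd}=\frac tn(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. The remaining Berezin integral is $\mathcal P(S,W)$.
\end{proof}

\section{Gaussian ensemble with a deterministic mean}

This section proves Theorem~\ref{deformed}. Put $z_j=z_0+\nu\zeta_j/\sqrt{n\sigma}$ and
\[
\hat\alpha=\alpha/\sigma,\qquad\hat\beta=\nu\beta/\sqrt{\gamma\sigma},\qquad\text{so that}\quad\hat\alpha+|\hat\beta|^2=1.
\]
The exponent $C$ may change from line to line but depends only on $k$. We take $n$ large, and $\epsilon$ so small that all powers $L^C$ that occur are below $n^{1/20}$. The symbol $\OO$ stands for $O(L^Cn^{-1/4})$.

\subsection{Spherical integrals}

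For a compression $B=A_j$, define $Y,H,\tilde H$ with $B$ in place of $A$. We keep $\av\cdot=n^{-1}\Tr$, and $\alpha,\beta,\gamma,\sigma$ always refer to $A$. An argument $z$ means that $z_0$ is replaced by $z$, and a subscript ``$-$'' that it is replaced by $\bar z_0$. With $\eta=\sqrt u$, put
\begin{equation}\label{G}
\G=\begin{pmatrix}\eta&Y\\-Y^*&\eta\end{pmatrix}^{-1}=\begin{pmatrix}\eta H&-HY\\Y^*H&\eta\tilde H\end{pmatrix},
\qquad \Lambda_B(z)=\frac{e^{-nu/t}}{\det H(z)}.
\end{equation}
We use $HY=Y\tilde H$ and $\G\G^*=\diag(H,\tilde H)$. The matrices $B-z$ and $B-\bar z$ have the same singular values.

Let $\mathcal V$ be the isometry with four columns $\binom v0,\binom{v'}0,\binom0v,\binom0{v'}$. The Schur complement formulas read
\begin{equation}\label{schur}
\Lambda_{B_v}(z)=\Lambda_B(z)\det\mathcal V^*\G(z)\mathcal V,\qquad
\G_{B_v}\oplus0=\G-\G\mathcal V(\mathcal V^*\G\mathcal V)^{-1}\mathcal V^*\G .
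\end{equation}
Call $B=A_j$ \emph{regular} if $\|\G_B\|\le L^C$. In that case $\G_B\oplus0$ differs from $\G_A$ by a matrix of rank at most $4k$ and norm at most $L^C$. The normalised traces below then have the same values for $B$ and $A$, up to $O(L^C/n)$.

Put $d=z_0-\bar z_0$, so that $Y_-=Y+d$, and
\[
\gamma_1=\av{HH_-},\quad\gamma_2=\av{\tilde H\tilde H_-},\quad\gamma_3=\av{H\tilde H_-},\quad\beta_-=\av{Y^*H\tilde H_-},
\]
\[
\theta=u\gamma_2\gamma_3+|\beta_-|^2 .
\]
The numbers $\gamma,\gamma_1,\gamma_2,\gamma_3$ lie between $L^{-C}$ and $L^C$. From $uH_-=1-Y_-\tilde H_-Y_-^*$ we get $u\gamma_1=\av H-\av{Y_-^*HY_-\tilde H_-}$. Inserting $Y_-=Y+d$ and $Y^*HY=1-u\tilde H$ yields
\begin{equation}\label{identity}
u(\gamma_2-\gamma_1)=2\operatorname{Re}(d\beta_-)+|d|^2\gamma_3 .
\end{equation}
We always have $\theta\ge L^{-C}$. This is clear in the bulk. For real $z_0$ one has $\theta=\gamma\sigma$. At a non-real edge point, Eq.~(\ref{identity}) gives $|\beta_-|\ge|d|\gamma_3/2$.

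\begin{lemma}\label{sphere}
If $B=A_{j-1}$ is regular, then
\[
K_B(z_j)\Lambda_B(z_j)=\sqrt{\frac n{2\pi t^2\gamma}}\Bigl(e^{-2(\operatorname{Re}\hat\beta\zeta_j)^2}+\OO\Bigr).
\]
With $\mu_{B,z_j}$-probability at least $1-e^{-n^{1/3}}$, the matrix $B_v$ is regular (with a larger $C$) and
\[
\Lambda_{B_v}(z_l)=t^4\gamma\sigma\theta\,\Lambda_B(z_l)(1+\OO)\qquad(l=1,\dots,k).
\]
\end{lemma}

\begin{proof}
Let $\mathbf g$ be a centred, circularly symmetric complex Gaussian vector with covariance $\frac tn\tilde H(z_j)$. Let $\phi$ be the density of $\|\mathbf g\|^2$. Polar coordinates show that
\begin{equation}\label{Kphi}
K_B(z_j)=\phi(1)/\Lambda_B(z_j),
\end{equation}
and that $\mu_{B,z_j}$ is the law of $\mathbf g$ conditioned on $\|\mathbf g\|=1$.

The variable $\|\mathbf g\|^2$ is a sum of independent exponential variables. Since $\partial_z\av{H(z)}=\av{Y^*H^2}$, its mean and variance are
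\[
1+\frac{t\sqrt\gamma}{\sqrt n}\bigl(2\operatorname{Re}\hat\beta\zeta_j+\OO\bigr),\qquad\frac{t^2\gamma}n(1+\OO).
\]
After standardisation its characteristic function is $\prod_r(1-i\lambda_rs)^{-1}e^{-i\lambda_rs}$, where $\sum\lambda_r^2=1$ and $L^{-C}\le\sqrt n\lambda_r\le L^C$. This equals $e^{-s^2/2}(1+O(L^C|s|^3/\sqrt n))$ for $|s|\le n^{1/8}$. Its modulus is at most $(1+L^{-C}s^2/n)^{-n'/2}$ for all $s$. Fourier inversion proves the first claim.

The vector $J\bar{\mathbf g}$ has covariance $\frac tn\tilde H(\bar z_j)$. Let $Q$ be one of the four blocks of $\G$. By the Hanson--Wright inequality, the relations
\begin{equation}\label{forms}
v^*Qv=t\av{Q\tilde H}+\OO,\quad v'^*Qv'=t\av{Q\tilde H_-}+\OO,\quad v^*Qv'=\OO,\quad v'^*Qv=\OO
\end{equation}
hold for $v=\mathbf g/\|\mathbf g\|$ outside an event of probability $\exp(-\sqrt nL^{-C})$. The Gaussian density increases towards the origin along each ray. Integration over the shell $1-1/n\le\|\mathbf g\|^2\le1$ therefore gives
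\[
\Prob(\mathbf g/\|\mathbf g\|\in\mathcal A)\ge\frac{\phi(1)}{en}\,\mu_{B,z_j}(\mathcal A)
\]
for every Borel set $\mathcal A$. Hence Eq.~(\ref{forms}) holds with $\mu_{B,z_j}$-probability at least $1-e^{-n^{1/3}}$.

On this event $\mathcal V^*\G\mathcal V$ splits, up to $\OO$, into two $2\times2$ blocks. Their determinants are $t^2(\alpha\gamma+|\beta|^2)=t^2\gamma\sigma$ and $t^2\theta$, both at least $L^{-C}$. Since $\G(z_l)=\G+\OO$, Eq.~(\ref{schur}) proves the second claim.
\end{proof}

\subsection{Products of characteristic polynomials}

We first localise the integral in Lemma~\ref{dual}. A superscript $\circ$ means that $u$ is replaced by $u^\circ=u+n^{-1/2}$. Let $\Pi$ be the permutation matrix that exchanges the first and last $k$ indices. Put $T=S\Pi$ and
\[
E=\begin{pmatrix}T^*T-u^\circ&[W,T^*]\\{}[W,T^*]^*&TT^*-u^\circ\end{pmatrix},\qquad x=\sqrt n\,\|E\| .
\]

\begin{lemma}\label{global}
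For every compression $B=A_k$, regular or not,
\[
e^{-\frac n{2t}\Tr S\bar S}\,|\mathcal P(S,W)|\le
\exp\bigl(L^Cx-L^{-C}\min(x^2,\sqrt n\,x)\bigr)\prod_{j=1}^k\Lambda^\circ_B(z_j).
\]
\end{lemma}

\begin{proof}
Put $\mathcal Y=B-W$. As $\Pi W\Pi=\bar W$, Eq.~(\ref{square}) gives $|\mathcal P|^4=\det\mathcal M^*\mathcal M$, where
\[
\mathcal M=\begin{pmatrix}T&\mathcal Y\\-\mathcal Y^*&T^*\end{pmatrix},\qquad
\mathcal M^*\mathcal M=\mathcal Q+E\otimes1,\qquad
\mathcal Q=\diag(u^\circ+\mathcal Y\mathcal Y^*,\,u^\circ+\mathcal Y^*\mathcal Y).
\]
Let $\lambda\ge-1$ run over the eigenvalues of $\mathcal Q^{-1/2}(E\otimes1)\mathcal Q^{-1/2}$. By the min-max principle, at least $n'$ of them have modulus at least $\|E\|/\|\mathcal Q\|\ge L^{-C}\|E\|$. Since $\log(1+\lambda)\le\lambda-\frac14\min(\lambda^2,|\lambda|)$,
\[
4\log|\mathcal P|\le\log\det\mathcal Q+\Tr\mathcal Q^{-1}(E\otimes1)-L^{-C}\min(x^2,\sqrt n\,x).
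\]
By hypothesis (i), $\Tr H^\circ(z_j)=n/t+O(L^C\sqrt n)$ for the matrix $A$. By interlacing, compression changes this trace by $O(1/u^\circ)=O(\sqrt n)$. Thus
\[
\Tr\mathcal Q^{-1}(E\otimes1)=\frac nt\bigl(2\Tr S\bar S-4ku^\circ\bigr)+O(L^Cx).
\]
Finally, $\det\mathcal Q=\prod_j\det H^\circ(z_j)^{-4}$.
\end{proof}

Because $\|S\|^2\le u^\circ+\|E\|$, integration over $S$ gives
\begin{equation}\label{crude}
D_B\le e^{L^C}\prod_j\Lambda_B^\circ(z_j).
\end{equation}
If $B$ is regular, concavity of the logarithm gives
\[
\log\frac{\Lambda^\circ_B(z_j)}{\Lambda_B(z_j)}\le n^{-1/2}\bigl(\Tr H(z_j)-n/t\bigr)\le L^C .
\]
For a sufficiently large $C_1$, the region $x>L^{C_1}$ then contributes at most $e^{-L}\prod_j\Lambda_B(z_j)$ to $D_B$.

To evaluate the rest, define
\[
\Phi(P,\Omega,\Omega')=-\tfrac12\Tr P^2+\Tr P(\hat\beta\,\Omega+\overline{\hat\beta}\,\Omega')+\hat\alpha\Tr\Omega\Omega'.
\]
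For real $z_0$, let $U$ be Haar distributed on $U(2k)$, let $P$ be real symmetric, and put
\[
\Omega=U^*\diag(\zeta_1,\dots,\zeta_k,\bar\zeta_1,\dots,\bar\zeta_k)U,
\]
\[
\mathcal I=\int dU\int_{P\ge-u\sqrt{n\gamma}}dP\,e^{\Phi(P,\Omega,\Omega^T)/2},\qquad
\Gamma=\Bigl(\frac n{t^2\gamma}\Bigr)^{k(2k+1)/2}.
\]
For non-real $z_0$, let $U,U'$ be Haar distributed on $U(k)$, let $P$ be Hermitian, and put
\[
\Omega=U^*\diag(\zeta_j)U,\qquad\Omega'=U'^*\diag(\bar\zeta_j)U',
\]
\[
\mathcal I=\int dU\,dU'\int_{P\ge-u\sqrt{n\gamma}}dP\,e^{\Phi(P,\Omega,\Omega')},\qquad
\Gamma=\Bigl(\frac n{t^2\gamma}\Bigr)^{k^2/2}(t^2|d|^2\theta)^{-k(k+1)/2}.
\]
Below, $c_k$ denotes positive constants that depend only on $k$ and on whether $z_0$ is real.

\begin{lemma}\label{local}
If $B=A_k$ is regular, then
\[
D_B=c_k\,\Gamma\,e^{-\hat\alpha\sum_j|\zeta_j|^2}(\mathcal I+\OO)\prod_j\Lambda_B(z_j).
\]
\end{lemma}

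\begin{proof}
Let $\Sigma\ge0$ be a diagonal $r\times r$ matrix with $\Sigma^2=u+P/\sqrt{n\gamma}$. For $r\times r$ matrices $P,\Omega,\Omega'$ of norm at most $L^C$, put
\[
\mathcal N(\Sigma,\Omega,\Omega')=\begin{pmatrix}\Sigma&Y-\nu\Omega/\sqrt{n\sigma}\\-Y^*+\bar\nu\Omega'/\sqrt{n\sigma}&\Sigma\end{pmatrix}.
\]
We claim that
\begin{equation}\label{expand}
\log\det\mathcal N-\frac nt\Tr\Sigma^2=r\log\Lambda_B(z_0)+\ell(\Omega,\Omega')+\Phi(P,\Omega,\Omega')+\OO,
\end{equation}
where
\begin{align*}
\ell(\Omega,\Omega')={}&-\sqrt{n/\sigma}\,\bigl(\nu\av{Y^*H}\Tr\Omega+\bar\nu\av{HY}\Tr\Omega'\bigr)\\
&-\frac1{2\sigma}\bigl(\nu^2\av{(Y^*H)^2}\Tr\Omega^2+\bar\nu^2\av{(HY)^2}\Tr\Omega'^2\bigr).
\end{align*}
At $\Omega=\Omega'=0$, the inverse of $\mathcal N$ is a direct sum of matrices (\ref{G}) with $\eta$ replaced by $\Sigma_{aa}$. Expand $\log\det\mathcal N$ to second order in $\Omega,\Omega'$; the remainder is $O(L^C/\sqrt n)$. Expand the zeroth-order term to second order in $P$. Its linear part in Eq.~(\ref{expand}) is $\sqrt{n/\gamma}\,(\av H-1/t)\Tr P=\OO$. In the first-order term insert
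\[
(\Sigma_{aa}^2+YY^*)^{-1}=H-P_{aa}H^2/\sqrt{n\gamma}+O(L^C/n).
\]
In the second-order term use $\Sigma=\eta+\OO$. This proves Eq.~(\ref{expand}). The case $r=1$, $P=0$ reads
\begin{equation}\label{Lam}
\log\Lambda_B(z_j)=\log\Lambda_B(z_0)+\ell(\zeta_j,\bar\zeta_j)+\hat\alpha|\zeta_j|^2+\OO .
\end{equation}
Since $\ell$ depends only on the spectra of its arguments, it cancels when we divide by $\prod_j\Lambda_B(z_j)$.

\emph{(i) Real $z_0$.} Here $\beta$ and $\nu$ are real, and $\ell$ is symmetric in its arguments. Write $S=U\Sigma U^T$. The flat measure on $S$ is a constant times
\[
\prod_{a<b}|\Sigma_{aa}^2-\Sigma_{bb}^2|\prod_ad(\Sigma_{aa}^2)\,dU .
\]
The region $x\le L^{C_1}$ lies inside $\|P\|\le L^C$. By Eqs.~(\ref{square}) and (\ref{inv}), $\mathcal P^2=\det\mathcal N(\Sigma,\Omega,\Omega^T)$.

The correct square root is positive at $\Omega=0$. Indeed, for invertible $Y$ the function $\mathcal P(\Sigma,z_0)$ has no zeros and equals $(\det Y)^{2k}>0$ at $\Sigma=0$. The general case follows by continuity.

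Apply Eqs.~(\ref{expand}) and (\ref{Lam}). The normalisation of the law of $S$ and the change of variables to $P$ give $c_k\Gamma$. Replacing $U$ by $UO$ and averaging over orthogonal $O$ turns the integral over diagonal $P$ into one over real symmetric $P$. Since $\hat\alpha,|\hat\beta|\le1$, the integrand is $O(e^{-\Tr P^2/8})$. The errors are thus $\OO$, and the cutoff on $\|P\|$ can be dropped.

\emph{(ii) Non-real $z_0$.} Write
\[
S=\begin{pmatrix}S_1&S_0\\S_0^T&S_2\end{pmatrix},\qquad S_0=U\Sigma U'^*.
\]
The flat measure on $S_0$ is a constant times $\prod_{a<b}(\Sigma_{aa}^2-\Sigma_{bb}^2)^2\prod_ad(\Sigma_{aa}^2)\,dU\,dU'$. The off-diagonal blocks of $[W,T^*]$ contain the entries of $\bar S_1$ and $\bar S_2$ multiplied by numbers $\pm(z_j-\bar z_l)$. Hence $x\le L^{C_1}$ implies $\|S_1\|,\|S_2\|\le L^C/\sqrt n$, and then $\|P\|\le L^C$.

Apply Eq.~(\ref{inv}) with $\diag(U,\bar U')$, absorbing the rotation into $S_1$ and $S_2$. After a permutation of blocks, Eq.~(\ref{square}) becomes
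\[
\mathcal P^2=\det\begin{pmatrix}\mathcal N&\diag(S_1,\bar S_2)\\\diag(S_2,\bar S_1)&\mathcal N_-\end{pmatrix}.
\]
Here $\mathcal N=\mathcal N(\Sigma,\Omega,\Omega')$, and $\mathcal N_-$ is $\mathcal N^T$ conjugated by $\diag(J,-J)$. At $S_1=S_2=0$ we have $\mathcal P=\det\mathcal N$, as the case $\Sigma=0$ fixes the sign. Also $\mathcal N^{-1}=\G+\OO$ and $\mathcal N_-^{-1}=\G_-+\OO$. Therefore
\[
\log\mathcal P=\log\det\mathcal N-\tfrac12\Tr\bigl[\G\diag(S_1,\bar S_2)\,\G_-\diag(S_2,\bar S_1)\bigr]+\OO .
\]
Put $q=u\gamma_2-d\beta_-$. Then
\[
\av{Y^*HH_-Y_-}=\av{\tilde HY^*(Y+d)\tilde H_-}=\av H-q .
\]
Together with the Gaussian weight of $S_1$ and $S_2$, the trace above gives, up to $\OO$, the exponent
\[
-\frac n2\Tr\bigl[q\,S_1\bar S_1+\bar q\,S_2\bar S_2+u\gamma_1S_1S_2+u\gamma_2\bar S_1\bar S_2\bigr].
\]
By Eq.~(\ref{identity}),
\[
2\operatorname{Re}q=u\gamma_1+u\gamma_2+|d|^2\gamma_3,\qquad|q|^2-u^2\gamma_1\gamma_2=|d|^2\theta .
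\]
The first equality shows that the real part of the exponent is at most $-nL^{-C}\Tr(S_1\bar S_1+S_2\bar S_2)$. The normalised integral of the modulus is thus at most $L^C$, and the cutoffs can be dropped. The second equality shows that the normalised integral over $S_1,S_2$ is $(t^2|d|^2\theta)^{-k(k+1)/2}$. The integral over $S_0$ is treated as in (i), with $(U,U')$ replaced by $(UO,U'O)$ for unitary $O$.
\end{proof}

\subsection{Limit of infinite matrices}

In Eq.~(\ref{Rk}), the second conclusion of Lemma~\ref{sphere} holds at all $k$ steps outside an event of probability $ke^{-n^{1/3}}$. On the exceptional event, use Eq.~(\ref{Kphi}) with $u^\circ$ in place of $u$. The density $\phi^\circ$ is at most $nL^C$, since this is true of each exponential summand. Equation~(\ref{schur}) and $\|\G^\circ\|\le n^{1/4}$ give $\Lambda^\circ_{A_k}\le n^k\Lambda^\circ_{A_{j-1}}$. By Eq.~(\ref{crude}), the integrand in Eq.~(\ref{Rk}) is then at most $e^{L^C}$. The exceptional event is negligible.

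On its complement,
\[
\prod_{j=1}^k\frac{\Lambda_{A_k}(z_j)}{\Lambda_{A_{j-1}}(z_j)}=(t^4\gamma\sigma\theta)^{k(k+1)/2}(1+\OO).
\]
For real $z_0$ we have $\theta=\gamma\sigma$ and $\Delta(z)=(n\sigma)^{-k^2}\Delta_*$, with $\Delta_*=\Delta(\zeta)$. For non-real $z_0$,
\[
\Delta(z)=|d|^{k(k+1)}(n\sigma)^{-k(k-1)/2}\Delta_*\,(1+\OO),\qquad\Delta_*=\prod_{j<l}|\zeta_j-\zeta_l|^2 .
\]
In both cases all powers of $t$, $\gamma$, $\theta$ and $|d|$ cancel, and Lemmas~\ref{sphere} and~\ref{local} give
\begin{equation}\label{final}
(n\sigma)^{-k}R_k=c_k\,\Delta_*\,\mathcal I\,\exp\Bigl(-\sum_j\bigl[\hat\alpha|\zeta_j|^2+2(\operatorname{Re}\hat\beta\zeta_j)^2\bigr]\Bigr)+\OO .
\end{equation}

At the edge $u=0$, $\hat\alpha=0$ and $\hat\beta=-1$, so the main term is a fixed function of $\zeta$. In the bulk $u\sqrt{n\gamma}\ge\sqrt nL^{-C}$, so the constraint on $P$ may be dropped. Perform the Gaussian integral over $P$, using $\hat\alpha+|\hat\beta|^2=1$ and $\operatorname{Re}(y^2)-2(\operatorname{Re}y)^2=-|y|^2$. The main term becomes
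\[
c_k\Delta_*e^{-\sum_j|\zeta_j|^2}\int dU\,e^{\frac12\Tr\Omega\Omega^T}
\qquad\text{or}\qquad
c_k\Delta_*e^{-\sum_j|\zeta_j|^2}\int dU\,dU'\,e^{\Tr\Omega\Omega'}
\]
for real and non-real $z_0$, respectively. This too is a fixed function of $\zeta$.

To identify these four functions, take $A=0$, $t=1$ and $u=1-|z_0|^2$, with $|z_0|\le1$ fixed. Then $H=1$, $\beta=-\bar z_0$ and $\sigma=1$. The hypotheses hold, and the Gaussian limits quoted in Section~2 show that the main term is $\rho_k$. This proves Theorem~\ref{deformed}.

\section{Eigenvalue correlations for independent entries}

Call a quaternion matrix \emph{admissible} if its entries $\xi_{ij}/\sqrt N$ are independent and each $\xi_{ij}$ satisfies Eq.~(\ref{atom}), with moment bounds uniform in $i,j,N$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-D})$ for every $D$. We write $a\prec b$ if, for each $\delta'>0$, the bound $|a|\le N^{\delta'}b$ holds with overwhelming probability.

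\subsection{Resolvent estimates}

Let $X$ be admissible, $\frac12\le t'\le1$, $|z|\le2$ and $N^{-2}\le\eta\le1$. Define $\G$ by Eq.~(\ref{G}) with $Y=\sqrt{t'}X-z$ and $u=\eta^2$. Let $\G_{ij}$, $1\le i,j\le N$, be its $4\times4$ blocks, and $\G(a,b)$ its scalar entries. Put
\[
m=\eta\av H=\frac1{4N}\Tr\G,\qquad\omega=\eta+t'm,\qquad
\mathsf M(\omega)=\begin{pmatrix}\omega&-z\\\bar z&\omega\end{pmatrix}\otimes1_2 .
\]
The matrix $\mathsf M(\omega)$ is $r$ times a unitary matrix, where $r^2=\omega^2+|z|^2$. We have
\begin{equation}\label{sc}
\G_{ii}^{-1}=\mathsf M(\omega)+\mathcal E_i,\qquad
\|\mathcal E_i\|\prec\Psi:=\sqrt{\frac m{N\eta}}+\frac1{N\eta}+\frac1{\sqrt N},\qquad
\|\E\,\mathcal E_i\|\le\frac C{N\eta}.
\end{equation}

To see this, let $\G^{(i)}$ and $m^{(i)}$ refer to the matrix with row and column $i$ removed, with the normalisation unchanged. Let $\mathbf h$ be the $i$th block column of $\G^{-1}$ without its diagonal block. The Schur complement formula gives
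\[
\G_{ii}^{-1}=\mathsf M(\eta)+\mathbf h^*\G^{(i)}\mathbf h+O(|X_{ii}|),
\]
where the last term is centred. Equation~(\ref{atom}) implies $\E\,\xi Q\xi^*=\frac12\Tr Q$ for every $2\times2$ matrix $Q$. The conditional mean of the quadratic form is therefore $t'm^{(i)}$. Burkholder's inequality, applied twice, gives the standard bound $\prec N^{-1}\|\G^{(i)}\|_{\rm HS}=O(\sqrt{m^{(i)}/N\eta})$ for its fluctuation. Interlacing gives $|m-m^{(i)}|\le C/N\eta$. This proves Eq.~(\ref{sc}). A union bound over a fine grid makes the estimate simultaneous in $z$ and $\eta$.

\begin{lemma}\label{entries}
For $t'=1$, simultaneously in $z$ and $\eta$, we have $\max_{a,b}|\G(a,b)|\prec1+(N\eta)^{-1}$.
\end{lemma}

\begin{proof}
First let $\eta\ge N^{-1+\delta'}$. With overwhelming probability $\|\mathcal E_i\|=o(1+m)$. Whenever $r\ge\frac14$, Eq.~(\ref{sc}) then gives $\|\G_{ii}\|\le5$ and $m=\omega/r^2+o(1)$.

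The condition $r\ge\frac14$ is automatic if $|z|\ge\frac14$. If $|z|<\frac14$, the value $r=\frac12$ is impossible, for it would give $\omega\ge\sqrt3/4$ and $\omega\ge m=4\omega+o(1)$. Since $r\ge1$ at $\eta=1$, continuity shows that $r\ge\frac14$ throughout.

The function $\eta\,\G(a,a)$ increases with $\eta$, so $\G(a,a)\prec1+(N\eta)^{-1}$ in the whole range. Finally,
\[
|\partial_\eta\G(a,b)|=|\G^2(a,b)|\le\eta^{-1}\sqrt{\G(a,a)\G(b,b)} .
\]
Integrate this bound from $\eta=1$, where $\|\G\|\le1$.
\end{proof}

\subsection{A small Gaussian component}

Let $X$, $z_0$ and $k$ be as in Theorem~\ref{main}. Fix a small $\delta\in(0,1/100]$ and put $t=N^{-10\delta}$, $t'=1-t$. Let $b_{ij}$ be Bernoulli variables of mean $t'^3$, independent of each other and of $X$ and $G$. Define
\[
A_{ij}=b_{ij}X_{ij}/t',\qquad X'=A+\sqrt t\,G .
\]
Both $A/\sqrt{t'}$ and $X'$ are admissible. The components of $\sqrt NX'_{ij}$ and of $\xi$ have the same mixed moments up to order three. Their fourth moments differ by $O(t)$.

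\begin{lemma}\label{hyp}
If $\delta$ is small enough, then with overwhelming probability $A$ satisfies the hypotheses of Theorem~\ref{deformed}, for all orders up to $2k$, with $u=u_0:=t^2(1-|z_0|^2)$. Moreover $\sigma=1+O(N^{-1/7})$, and at the edge $-\bar\beta/|\beta|=z_0+O(N^{-1/7})$.
\end{lemma}

\begin{proof}
\emph{(i) Norm bounds.} We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section~2.3). Let $Z$ be a Hermitian matrix of size $2n$ such that $Z-\E Z$ is a sum of independent centred terms of norm at most $R$. Suppose that $\|\E(Z-\E Z)^2\|\le1$ and that the covariance matrix of the entries has norm at most $v^2$. Then, with probability at least $1-4ne^{-y}$, every eigenvalue of $Z$ lies within
\[
C\bigl(v^{1/2}\log^{3/4}n+vy^{1/2}+R^{1/3}y^{2/3}+Ry\bigr)
\]
of the spectrum of the free semicircular model with the same mean and covariance.

Truncate the entries of $A$ at $N^{-2/5}$ and restore their mean and covariance by an affine map. With overwhelming probability this changes $A$ by $O(N^{-1})$ in norm. Apply the theorem to the Hermitian dilation of $A-z_0$, with $v=O(N^{-1/2})$, $R=O(N^{-2/5})$ and $y=\log^2N$. The distance above is then at most $N^{-1/10}$.

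Write $A=\sum_px_pF_p$, where the $x_p$ are uncorrelated real variables of variance one and the $F_p$ are deterministic. The free model of $A$ is $\mathsf C+\mathsf C'$, with $\mathsf C=\sum F_p\otimes l_p$ and $\mathsf C'=\sum F_p\otimes l_p^*$. Here the $l_p$ are creation operators on the full Fock space, so $l_p^*l_q=\delta_{pq}$. We have $\|\mathsf C\|=\|\mathsf C'\|=\sqrt{t'}$ and $\mathsf C'\mathsf C=\E A^2=-t'/n$. Thus
\[
z_0(z_0-\mathsf C-\mathsf C')=(z_0-\mathsf C')(z_0-\mathsf C)+t'/n .
\]
For $|z_0|=1$, the product on the right has an inverse of norm at most $(1-\sqrt{t'})^{-2}\le4/t^2$. Hence, with overwhelming probability, $\|A\|\le5$, and at the edge the smallest singular value satisfies $s_{\min}(A-z_0)\ge t^2/5$.

In the bulk and at the edge it follows that $\|H\|=O(t^{-4})$ on the region $u_0\le u\le1$, $|z-z_0|\le t^2/10$. On this region, derivatives of order $p$ of
\[
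h(u,z)=\av H,\qquad g(u,z)=\av{Y^*H}
\]
are $O(t^{-4p-4})$. Also, $\gamma$ is bounded below by a positive constant.

\emph{(ii) Two approximate identities.} Put
\[
e_1=h\bigl[u(1+t'h)^2+|z|^2\bigr]-(1+t'h),\qquad e_2=(1+t'h)g+\bar zh .
\]
We claim that for $N^{-1}\le u\le1$ and an absolute constant $C_0$,
\begin{equation}\label{e12}
e_1\prec N^{-1}u^{-C_0},\qquad e_2\prec N^{-1/2}u^{-C_0}.
\end{equation}
Since $\|\G_{ii}\|$ and $\|\mathsf M^{-1}\|$ are at most $1/\eta$, Eq.~(\ref{sc}) gives $m-\omega/r^2\prec N^{-1/2}\eta^{-3}$ and $g+\bar z/r^2\prec N^{-1/2}\eta^{-3}$. As $m=\eta h$ and $\omega=\eta(1+t'h)$, the bound on $e_2$ follows.

For $e_1$, note that $\eta/(\eta^2+x^2)$ is a difference of two convex functions of $x$ with Lipschitz constant $O(\eta^{-2})$. So $m$ is a difference of two convex functions of the rescaled entries $\sqrt NA_{ij}$, each with Lipschitz constant $O(N^{-1}\eta^{-2})$. Condition these entries to be at most $N^{\delta'}$ and apply Talagrand's inequality, as in Guionnet and Zeitouni (2000). This gives $m-\E m\prec N^{-1}\eta^{-2}$.

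Now expand $\G_{ii}$ around $\mathsf M(\E\omega)^{-1}$ and take the expectation. The linear term is $O(N^{-1}\eta^{-3})$ by Eq.~(\ref{sc}), and the quadratic remainder is $O(N^{-1+\delta'}\eta^{-7})$. Replacing $\E m$ by $m$ gives $m-\omega/r^2\prec N^{-1}\eta^{-7}$. This proves Eq.~(\ref{e12}).

We extend these bounds down to $u=u_0$, which may be zero. For $e=e_1$ or $e_2$, a finite difference of order $p$ and step $\varrho$ gives
\[
|e(u,z)|\le2^p\max_{1\le j\le p}|e(u+j\varrho,z)|+\varrho^p\sup|\partial_u^pe| .
\]
Choose $\varrho=N^{-1/(10C_0)}$, then $\delta$ so small that $t^{-4}\le\varrho^{-1/2}$, and $p$ large. We obtain $e_1\prec N^{-9/10}$ and $e_2\prec N^{-2/5}$ on the region of (i) with $u\le\frac12$. Difference quotients with step $N^{-1/5}$ then show that the first derivatives of $e_2$ at $(u_0,z_0)$ are $\prec N^{-1/5}t^{-C}$.

\emph{(iii) The parameters.} At $(u_0,z_0)$,
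\[
e_1/h=u_0\bigl[(1+t'h)^2-t^{-2}\bigr]+(t-1/h).
\]
Neither term has sign opposite to that of $h-1/t$, so $|th-1|\le|e_1|\prec N^{-9/10}$. Direct differentiation gives
\[
\partial_uh=-\gamma,\qquad\partial_{\bar z}h=\bar\beta,\qquad\partial_ug=-\beta,\qquad\partial_{\bar z}g=-\alpha .
\]
Thus $\gamma\sigma=\partial_uh\,\partial_{\bar z}g-\partial_ug\,\partial_{\bar z}h$. Insert $g=-\bar z\varphi(h)+e_2/(1+t'h)$, where $\varphi(h)=h/(1+t'h)$. Up to errors $\prec N^{-1/5}t^{-C}$, we find
\[
\sigma=\varphi(h),\qquad\beta=-\bar z_0\,\gamma\,\varphi'(h).
\]
Since $\varphi(1/t)=1$ and $\varphi'(1/t)=t^2$, all claims follow for small $\delta$.
\end{proof}

Condition on $A$ and apply Theorem~\ref{deformed}. The exceptional event is harmless because there are only $N$ points. Hence the estimate of Theorem~\ref{main} holds for $X'$, for all orders up to $2k$.

\subsection{Small singular values}

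To remove the Gaussian component we need a bound on $s_{\min}$ that loses no power of $t$. The reduction to a single row follows the distance method of Rudelson and Vershynin (2008).

\begin{lemma}\label{small}
For admissible $X$, $|z|\le1+N^{-1/3}$ and large $N$,
\[
\Prob\bigl(s_{\min}(X-z)\le N^{-1-\delta}\bigr)\le N^{-\delta/4}.
\]
\end{lemma}

\begin{proof}
Put $Y=X-z$ and fix $i$. Let $V$ be an $n\times2$ isometry annihilated by all rows of $Y$ outside the $i$th block row, chosen as a measurable function of those rows. Denote its $2\times2$ blocks by $V_j$. The only block of $YV$ that can be non-zero is $M_i$, where
\[
\sqrt NM_i=\Xi+Q,\qquad\Xi=\sum_j\xi_{ij}V_j,\qquad Q=-\sqrt NzV_i .
\]

\emph{(i) Gaussian rows.} Fix $V$ and suppose that the $\xi_{ij}$ are Gaussian. Then $\E\,\Xi_{ab}\bar\Xi_{cd}=\frac12\delta_{ac}\delta_{bd}$. By Wick's formula, $\det(\Xi+Q)$ has variance $\frac12(1+\|Q\|_{\rm HS}^2)$ for every fixed $Q$.

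Carbery and Wright (2001) proved that $\Prob(|F|\le x\|F\|_2)\le C\sqrt x$ for a real polynomial $F\neq0$ of degree at most two in Gaussian variables. Apply this to the real or imaginary part of the determinant, whichever has the larger norm. For $x<1$ we have $\|\Xi\|\le x^{-1/3}$ outside an event of probability $O(x^{2/3})$. Since $|\det(\Xi+Q)|\le s_{\min}(\Xi+Q)(\|\Xi\|+\|Q\|)$, we obtain, uniformly in $V$ and $Q$,
\begin{equation}\label{ball}
\Prob\bigl(s_{\min}(\Xi+Q)\le x\bigr)\le Cx^{1/3}.
\end{equation}

\emph{(ii) Delocalisation of $V$.} Take $\eta=N^{-1/4}$, so that $\Psi\prec N^{-3/8}$. By Eq.~(\ref{sc}) and the proof of Lemma~\ref{entries}, $mr^2-\omega\prec\Psi$. Consequently
\[
m\omega^2-\eta-m(1-|z|^2)\prec\Psi ,
\]
and $\omega^3\ge\eta/2$ with overwhelming probability.

We have $\G^{-1}\binom0V=\binom{YV}{\eta V}$, and the rows of $\G$ have norm $\prec\eta^{-1/2}$. Hence
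\[
\binom0{V_j}-\G_{ji}\binom{M_i}0\prec\sqrt\eta .
\]
For $j=i$, multiply by $\G_{ii}^{-1}=\mathsf M(\omega)+\mathcal E_i$. The lower component gives $\omega V_i\prec\sqrt\eta$, so $V_i\prec\eta^{1/6}$. As $\Xi\prec1$, also $M_i\prec\eta^{1/6}$. By Lemma~\ref{entries}, $V_j\prec\eta^{1/6}=N^{-1/24}$ for every $j$.

\emph{(iii) General rows.} Condition on the other rows, assuming $\max_j\|V_j\|\le N^{-1/25}$. The function $s_{\min}$ is Lipschitz, so the indicator of $\{s_{\min}\le x\}$ can be smoothed on scale $x$ with third derivatives $O(x^{-3})$. Replacing the $\xi_{ij}$ by Gaussians one at a time costs $O(x^{-3}\sum_j\|V_j\|^3)=O(x^{-3}N^{-1/25})$. With $x=2N^{-\delta}$, Eq.~(\ref{ball}) gives
\[
\Prob\bigl(s_{\min}(\sqrt NM_i)\le2N^{-\delta}\bigr)=O(N^{-\delta/3}).
\]

\emph{(iv) Conclusion.} Suppose that $s_{\min}(Y)\le N^{-1-\delta}$, and let $y$ be a corresponding unit left singular vector. Lemma~\ref{entries} at $\eta=1/N$ gives $|y(a)|^2\le2\eta\,\G(a,a)\prec1/N$. Outside an event of probability $O(N^{-D})$, at least $N^{1-\delta'}$ of the blocks $y_i\in\mathbb C^2$ thus satisfy $\|y_i\|^2\ge1/2N$. For each of them, $y_i^*M_i=y^*YV$ implies $s_{\min}(\sqrt NM_i)\le2N^{-\delta}$. Markov's inequality for the number of such $i$ finishes the proof.
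\end{proof}

We also need a rough bound at much smaller scales. For every $D$ there is $D'$ such that, uniformly in $|z|\le2$,
\begin{equation}\label{lsv}
\Prob\bigl(s_{\min}(X-z)\le N^{-D'}\bigr)=O(N^{-D}),
\end{equation}
and likewise for $X'$.

For $X$, this is a case of Theorem~2.9 of Nguyen and O'Rourke (2015). That theorem gives such a bound for a matrix of i.i.d.\ $2\times2$ blocks plus any deterministic matrix with polynomially bounded entries. It requires the four entries of a block to be centred, mutually orthogonal in $L^2$, of variance $\frac12$ and with a finite moment of order greater than two. Equation~(\ref{atom}) ensures this for $\sqrt NX$.

For $X'$, the event $s_{\min}(X'-z)\le x$ forces $s_{\min}(M_i)\le\sqrt Nx$ for some $i$. Equation~(\ref{ball}), applied to the $i$th row of $G$, bounds its probability by $CN(Nx/\sqrt t)^{1/3}$.

\subsection{Removal of the Gaussian component}

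The last step adapts the comparison method of Tao and Vu (2015), with approximate matching of fourth moments as in Erd\H{o}s, Yau and Yin (2012). For real $f\in C_c^\infty(\mathbb C)$, let $z=z_0+\nu\zeta/\sqrt n$ with $\nu$ as in Theorem~\ref{main}, and put
\[
\mathcal L_\eta(X)=\frac1{4\pi}\int\nabla^2f(\zeta)\,\log\det\bigl(\eta^2+(X-z)(X-z)^*\bigr)\,d^2\zeta .
\]
By Girko's formula, $\mathcal L_0$ is the sum of $f$ over all $n$ scaled eigenvalues. Set $\eta=N^{-1-2\delta}$ and $\eta_1=N^{-1-\delta}$.

\emph{(i) Regularisation.} Consider $X$ or $X'$, and let $s_a$ be the singular values of its shift by $z$. Then
\[
|\mathcal L_\eta-\mathcal L_0|\le C\int_{\operatorname{supp}f}\mathcal D\,d^2\zeta,\qquad
\mathcal D=\sum_a\log(1+\eta^2/s_a^2).
\]
By Lemma~\ref{entries}, $\sum_a(s_a^2+\eta_1^2)^{-1}\prec\eta_1^{-2}$. The terms with $s_a>\eta_1$ therefore contribute $\prec N^{-2\delta}$. The number of remaining terms is $\prec1$, and by Lemma~\ref{small} there are none outside an event of probability $N^{-\delta/4}$. Each is $O(\log N)$ unless the event in Eq.~(\ref{lsv}) occurs.

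On that event, and on the exceptional events implicit in $\prec$, we use the Cauchy--Schwarz inequality and
\[
0\le\mathcal D\le n\log(\eta^2+\|X-z\|^2)-2\sum_{\lambda\in\operatorname{spec}X}\log|\lambda-z| .
\]
The right side has norm $O(N^2)$ in every $L^p(d\Prob\,d^2\zeta)$, $p<\infty$, over the support of $f$. Altogether, for each fixed $p\ge1$,
\begin{equation}\label{reg}
\E|\mathcal L_\eta-\mathcal L_0|^p=O(N^{-\delta/5}).
\end{equation}
The correlation functions of $X'$ up to order $2k$ have bounded integrals over compact sets. Hence $\E\mathcal L_0(X')^{2k}$ and $\E\mathcal L_\eta(X')^{2k}$ are $O(1)$.

\emph{(ii) Replacement.} Take $X'$ independent of $X$, and replace the entries of $X$ by those of $X'$ one at a time. Every intermediate matrix $\hat X$ is admissible. Let $\mathfrak m$ be the maximum of $\E\mathcal L_\eta(\hat X)^{2k}$ over these matrices.

Regard $\mathcal L_\eta$ as a function of the entry $x\in\mathbb R^4$ being replaced. By Lemma~\ref{entries} and a Neumann series, all entries of $\G$ are $\prec N^{2\delta}$, uniformly in $|x|\le N^{-1/4}$. An $r$th derivative of $\log\det\G^{-1}$ in $x$ is a sum of boundedly many products of $r$ entries of $\G$. Thus $\partial_x^r\mathcal L_\eta\prec N^{2\delta r}$ for $r\ge1$. In particular, with overwhelming probability $\mathcal L_\eta$ varies by at most one over this range of $x$. On exceptional events all these quantities are bounded by a polynomial in $N$ and the entries.

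For $q\le2k$, expand $\mathcal L_\eta^q$ around $x=0$ to fourth order. The first three moments of the two entries agree, and the fourth differ by $O(tN^{-2})$. One replacement therefore changes $\E\mathcal L_\eta^q$ by at most
\[
N^{\delta'}\bigl(tN^{-2+8\delta}+N^{-5/2+10\delta}\bigr)(1+\mathfrak m)\le N^{-2-\delta}(1+\mathfrak m).
\]
There are $N^2$ replacements. The case $q=2k$ gives $\mathfrak m\le O(1)+N^{-\delta}(1+\mathfrak m)$, so $\mathfrak m=O(1)$. Together with Eq.~(\ref{reg}) and H\"older's inequality, this gives
\[
\E\mathcal L_0(X)^q-\E\mathcal L_0(X')^q=O(N^{-c})\qquad(q\le k).
\]
By polarisation the same holds for mixed moments of up to $k$ such linear statistics.

\emph{(iii) Correlation functions.} View the $f_j$ as functions of $z$. Averaging over the coin tosses replaces $f_j(z)$ by $\frac12(f_j(z)+f_j(\bar z))$. By inclusion--exclusion, the sum over distinct indices is a polynomial of degree $k$ in sums $\sum_i$ of products of these symmetrised functions. For large $N$, each such sum is a constant multiple of $\mathcal L_0$ with a fixed test function. That function is a product of symmetrised $f_j$ if $z_0$ is real, and a product of the $f_j$ themselves otherwise. The estimate of Theorem~\ref{main} thus passes from $X'$ to $X$.

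Vague convergence follows by approximation, since the measures are positive. Hadamard's inequality gives $\rho_k\le C^kk^{k/2}$ on compact sets. The limiting correlations therefore determine the point process, and convergence in law follows by the method of moments. This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

For i.i.d.\ centred quaternion entries with isotropic covariance and finite moments, the local eigenvalue correlations at any fixed point of the closed unit disc are those of the Gaussian ensemble. On the real axis they are given by the quaternion determinant (\ref{pf}). In particular, the limiting density vanishes quadratically at the axis for every such law of the entries. Under the conditions of Theorem~\ref{deformed}, a deterministic mean affects the limit only through the scale $\sigma$ and the direction of the edge.

We have not treated correlations between $X_{ij}$ and $X_{ji}$, and so the regime of weak non-Hermiticity is not covered. Nor does Theorem~\ref{main} cover base points that approach the real axis or the unit circle as $N$ grows. The moment assumption and the rates of convergence have not been optimised.

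\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akemann G, Byun S-S and Kang N-G 2022 Scaling limits of planar symplectic ensembles, {\it Ann. Henri Poincar\'e} {\bf 23} 1333
\item Akemann G, Kieburg M, Mielke A and Prosen T 2019 Universal signature from integrability to chaos in dissipative open quantum systems, {\it Phys. Rev. Lett.} {\bf 123} 254101
\item Atacan C, Ayg\"un N and Lee Y-W 2026 Scaling limits for products of induced symplectic Ginibre matrices, arXiv:2611.25885
\item Aza\"is J-M and Wschebor M 2009 {\it Level Sets and Extrema of Random Processes and Fields} (Hoboken: Wiley)
\item Brailovskaya T and van Handel R 2024 Universality and sharp matrix concentration inequalities, {\it Geom. Funct. Anal.} {\bf 34} 1734
\item Byun S-S and Ebke M 2023 Universal scaling limits of the symplectic elliptic Ginibre ensemble, {\it Random Matrices Theory Appl.} {\bf 12} 2250047
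\item Byun S-S and Noda K 2024 Scaling limits of complex and symplectic non-Hermitian Wishart ensembles, arXiv:2402.18257
\item Carbery A and Wright J 2001 Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, {\it Math. Res. Lett.} {\bf 8} 233
\item Cipolloni G, Erd\H{o}s L and Schr\"oder D 2021 Edge universality for non-Hermitian random matrices, {\it Probab. Theory Relat. Fields} {\bf 179} 1
\item Dubova S and Yang K 2024 Bulk universality for complex eigenvalues of real non-symmetric random matrices with i.i.d.\ entries, arXiv:2402.10197
\item Erd\H{o}s L, Yau H-T and Yin J 2012 Bulk universality for generalized Wigner matrices, {\it Probab. Theory Relat. Fields} {\bf 154} 341
\item Ginibre J 1965 Statistical ensembles of complex, quaternion, and real matrices, {\it J. Math. Phys.} {\bf 6} 440
\item Guionnet A and Zeitouni O 2000 Concentration of the spectral measure for large matrices, {\it Electron. Commun. Probab.} {\bf 5} 119
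\item Kanzieper E 2002 Eigenvalue correlations in non-Hermitean symplectic random matrices, {\it J. Phys. A: Math. Gen.} {\bf 35} 6631
\item Liu D-Z and Zhang L 2022 Phase transition of eigenvalues in deformed Ginibre ensembles, arXiv:2204.13171
\item Maltsev A and Osman M 2024 Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, {\it Probab. Theory Relat. Fields}, arXiv:2310.11429
\item Nguyen H H and O'Rourke S 2015 On the concentration of random multilinear forms and the universality of random block matrices, {\it Probab. Theory Relat. Fields} {\bf 162} 97, arXiv:1309.4815
\item Osman M 2024 Bulk universality for real matrices with independent and identically distributed entries, arXiv:2402.04071
\item Rudelson M and Vershynin R 2008 The Littlewood--Offord problem and invertibility of random matrices, {\it Adv. Math.} {\bf 218} 600
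\item Tao T and Vu V 2015 Random matrices: universality of local spectral statistics of non-Hermitian matrices, {\it Ann. Probab.} {\bf 43} 782
\end{list}

\end{document}
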